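\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{obs}[lemma]{Observation}
\newtheorem{fact}[lemma]{Fact}
\numberwithin{lemma}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calM}{\mathcal{M}}

\begin{document}
\title{Relative Error Streaming Ranks under Censoring:\\ The Exponent 1.5 Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streams of latencies often contain censored observations, such as requests that were cancelled before they finished. For such data, the Kaplan--Meier estimator takes the place of the rank. We study the space needed to $(1\pm\eps)$-approximate it at a query point after one pass over a worst-case stream of $n$ items.

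For uncensored ranks, Cormode, Karnin, Liberty, Thaler, and Vesel\'y proved three space bounds, and the main one has since been improved. We show that each of their three expressions is the exact complexity of the censored problem. Let $\eps\le1/2$, let $\eps n$ exceed a constant, and let $n$ be known in advance. The optimal space of comparison-based algorithms with failure probability $\delta$ is $\Theta(\eps^{-1}\log^{1.5}(\eps n)\sqrt{\log(1/\delta)})$ for $1/(\eps n)\le\delta\le1/3$. It is $\Theta(\eps^{-1}\log^2(\eps n)\log\log(1/\delta))$ for $\log^2(\eps n)\le\ln(1/\delta)\le\eps n$, and $\Theta(\eps^{-1}\log^3(\eps n))$ for deterministic algorithms. We also obtain tight bounds for all other $\delta\le 1/3$. Over a universe of size at least $n^2$, the first lower bound holds for arbitrary algorithms, with space measured in memory words.
\end{abstract}

\section{Introduction}

Relative error quantile sketches are used to monitor the tails of distributions, most prominently the tails of response times. Given a stream of $n$ items from a totally ordered universe $\calU$, let $\rank(y)$ be the number of items that are at most $y$. For any fixed $y$, such a sketch estimates $\rank(y)$ to within $\eps\rank(y)$, except with probability $\delta$. Cormode, Karnin, Liberty, Thaler, and Vesel\'y~\cite{CKLTV} designed ReqSketch for this task and proved the space bounds
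\begin{equation}\label{eq:three}
O\Big(\eps^{-1}\log^{1.5}(\eps n)\sqrt{\log\tfrac1\delta}\Big),\qquad
O\Big(\eps^{-1}\log^{2}(\eps n)\log\log\tfrac1\delta\Big),\qquad
O\Big(\eps^{-1}\log^{3}(\eps n)\Big),
\end{equation}
the last one for a deterministic variant. Later work~\cite{GSWY,DV} brought the exponent $1.5$ down to $1+o(1)$ for fixed $\eps$ and $\delta$.

These sketches assume that every response time is observed. In practice, a request may time out or be cancelled, and then we only learn a lower bound on its latency. Such an observation is called \emph{censored}. Dropping censored observations, or treating them as completed, distorts the tail. The standard remedy is the product-limit estimator of Kaplan and Meier~\cite{KM}. We ask how far the bounds in~\eqref{eq:three} can be improved if the sketch has to cope with censoring, and we find that they cannot be improved at all.

Formally, every item carries a \emph{label}, which is either \emph{event} or \emph{censored}. We break ties by placing censored items first and then by arrival time, so each item $x$ has its own rank $\rank(x)\in\{1,\dots,n\}$. The \emph{Kaplan--Meier rank} of $y\in\calU$ is
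\[
F(y)=n\cdot\prod_{\text{events }x>y}\Big(1-\frac1{\rank(x)}\Big).
\]
Without censoring, the product telescopes and $F(y)=\rank(y)$. As in~\cite{CKLTV}, the accurate tail is the low one, so latencies should be ordered from longest to shortest. Then $F(y)/n$ is exactly the Kaplan--Meier estimate of the probability that a latency is at least $y$. The \emph{censored rank problem} is to process the stream in one pass so that, for every fixed stream and query $y$, the answer $\hat F(y)$ satisfies
\[
\Pr\big[\,|\hat F(y)-F(y)|>\eps F(y)\,\big]\le\delta .
\]

\paragraph{Our result.}
Throughout, $0<\eps\le1/2$ and $0\le\delta\le1/3$, and we write
\[
L=\log_2(\eps n)\qquad\text{and}\qquad\Delta=\ln(1/\delta)\in[1,\infty].
\]
We assume that $L$ exceeds a sufficiently large absolute constant. A \emph{comparison-based} algorithm keeps some stream items and an auxiliary state. It accesses values only by comparing stored items, the current item, and the query, and it cannot recover a discarded item. A \emph{word} holds an item or an integer of $O(\log(n+|\calU|))$ bits.

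\begin{theorem}\label{thm:main}
Suppose that $n$ is known in advance, and let
\[
S^*=\begin{cases}
\eps^{-1}\cdot L^{1.5}\cdot\sqrt\Delta&\text{if }\Delta\le L,\\
\eps^{-1}\cdot L^2\cdot\min\{\log_2(2\Delta/L),\,L\}&\text{if }\Delta>L.
\end{cases}
\]
\begin{enumerate}[label=(\alph*),nosep]
\item If $|\calU|\ge n$, every comparison-based algorithm for the censored rank problem stores $\Omega(S^*)$ items in the worst case, however large its auxiliary state is.
\item Some comparison-based algorithm solves the problem in $O(S^*)$ words. For $\delta=0$ it is deterministic. For $\Delta\le L$ it is fully mergeable, given the total input size $n$.
\end{enumerate}
\end{theorem}

Here, full mergeability~\cite{ACHPWY} means that the guarantees hold when the sketch is built by any fixed sequence of pairwise merges. The three expressions in~\eqref{eq:three} are the values of $S^*$ for $\Delta\le L$, for $L^2\le\Delta\le\eps n$, and for $\Delta\ge\eps n$.

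\paragraph{Beyond comparisons.}
In the first range, the lower bound does not depend on the comparison model.

\begin{theorem}\label{thm:bits}
Let $\calU$ be finite with $|\calU|\ge n^2$. Every one-pass algorithm for the censored rank problem uses
$\Omega\big(\eps^{-1}L^{1.5}\sqrt{\min\{\Delta,L\}}\cdot\log|\calU|\big)$ bits.
\end{theorem}

We stress that these lower bounds need censoring. For constant $\eps$ and $\delta$, uncensored ranks take only $O(\log n\log\log n)$ words~\cite{GSWY,DV}, so one extra bit per item makes the problem strictly harder. Also, the upper bounds are attained by a different algorithm from ReqSketch.

\paragraph{Technical overview.}
An ordinary rank query is sensitive to the error at one scale of ranks. In contrast, $\ln F(y)$ is a sum over all scales above $y$. By appending one batch of events per scale, we make a single query reveal a sum of $\Theta(L)$ terms, each of which is in effect a rank query in its own scale. With $k$ items stored per scale, each term is uncertain by about $1/k$. We make these uncertainties independent, so with probability $\delta$ they add up to about $\sqrt{L\Delta}/k$. This gives the first bound.

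At $\Delta\approx L$, all the errors can point the same way. For larger $\Delta$, we run a recursive construction of depth $D\approx\log(\Delta/L)$ inside every scale, which raises the uncertainty of each term to $D/k$. All scales advance in lockstep, so they compete for memory at the same moments.

A matching sketch has to keep the \emph{sum} of the variances over all scales small. Ours holds items of all weights in one pool. When the pool contains $\Theta(L)$ disjoint groups that can be compacted, it picks one at random. The probabilities are chosen so that the expected variance caused by a group is twice that of the preceding group, to which it can be charged. For very small $\delta$, the heaviest items go to a deterministic summary that uses a fractional form of the same rule.

\paragraph{Organization of the paper.}
Section~\ref{s:hard} describes the hard instances. Sections~\ref{s:comp} and~\ref{s:bits} prove the lower bounds. Section~\ref{s:alg} describes the sketch, and Section~\ref{s:analysis} proves Theorem~\ref{thm:main}(b) for $\Delta\le L$. Section~\ref{s:det} handles $\Delta>L$.

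\subsection{Detailed Comparison to Prior Work}

\paragraph{Upper bounds.}
For uncensored ranks, Gribelyuk, Sawettamalya, Wu, and Yu~\cite{GSWY} improved on ReqSketch by sharing space dynamically between scales. Domes and Vesel\'y~\cite{DV} recently gave a fully mergeable sketch whose size, for constant $\delta$, is $O(\eps^{-1}L(\log\eps^{-1}+\log L))$. The best published deterministic comparison-based bound is $O(\eps^{-1}L^3)$, due to Zhang and Wang~\cite{ZW}.

We are not aware of earlier worst-case space bounds for the Kaplan--Meier estimator with relative error. The direct approach is to keep a rank sketch of accuracy about $\eps/L$ for each label. This costs at least of order $\eps^{-1}L^2$ words, and $\eps^{-1}L^4$ with the algorithm of~\cite{ZW}.

\paragraph{Lower bounds.}
The censored problem inherits the bound $\Omega(\eps^{-1}L)$ (see~\cite[Appendix~A]{CKLTV}). It also inherits the bound $\Omega(\eps^{-1}L^2)$ of Cormode and Vesel\'y~\cite{CV} for deterministic comparison-based algorithms. Our bounds exceed these by factors of $\sqrt{L\min\{\Delta,L\}}$ and $L$.

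\paragraph{Techniques we build on.}
The recursion in Section~\ref{s:comp} is a randomized version of the adversary in~\cite{CV}, with a different analysis. Section~\ref{s:bits} follows the known pattern of combining a gap-Hamming argument with augmented indexing; see, e.g.,~\cite{JW}. Compactions go back to~\cite{MRL,ACHPWY}. Geometrically decreasing buffer sizes, and a deterministic summary for the heaviest items, come from the KLL sketch~\cite{KLL}. An exponential distribution for choosing what to compact appears, within a single level, in the first arXiv version of~\cite{CKLTV}. The summary of Section~\ref{s:det} deletes items in the manner of Greenwald and Khanna~\cite{GK}.

\section{Description of the Hard Instances}\label{s:hard}

Let $m=\lfloor L/4\rfloor$. For an integer $r_0\ge1$ chosen later, let $r_j=3^jr_0$; we will ensure that $r_m\le n$. Split the universe into consecutive regions $I_{-1}<I_0<\dots<I_m$. The stream has three parts.
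\begin{enumerate}[nosep]
\item First come $r_0$ censored items in $I_{-1}$ and $n-r_m$ censored items in $I_m$.
\item Then come $r_j$ censored items in $I_j$ for each $0\le j<m$.
\item Last come $r_j$ events in $I_j$ for each $0\le j<m$. They are consecutive in the sorted order, and $t_j$ denotes the number of censored items of $I_j$ below them.
\end{enumerate}
The query $y$ is the largest item of $I_{-1}$. Let $f(\tau)=\ln\frac{1+\tau}{2+\tau}$, and note that $f'\ge1/6$ on $[0,1]$.

\begin{obs}\label{obs:sum}
We have $\ln(F(y)/n)=\sum_{j=0}^{m-1}f(t_j/r_j)$. If the answer is correct, then $\ln(\hat F(y)/n)$ is within $2\eps$ of this sum.
\end{obs}
\begin{proof}
There are $r_0+2\sum_{i<j}r_i=r_j$ items below $I_j$. The events in $I_j$ thus have ranks $r_j+t_j+1,\dots,2r_j+t_j$, and their factors multiply to $(r_j+t_j)/(2r_j+t_j)$. Finally, $|\ln(1\pm\eps)|\le2\eps$.
\end{proof}

In both lower bounds, we assume that the failure probability is at most $e^{-30\Delta}$. This costs a constant factor in space, since the median of $u$ independent copies fails with probability at most $(4\delta(1-\delta))^{u/2}\le\delta^{u/20}$.

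Call a random variable $Z$ \emph{$\gamma$-spread} if $\Pr[|Z-Z'|\ge\gamma]\ge1/4$ for an independent copy $Z'$.

\begin{lemma}\label{lem:anti}
Let $Z$ be a sum of independent variables $Z_j$, at least $M$ of which are $\gamma$-spread. For every integer $1\le q\le M$ and every real $t$,
\[
\Pr\big[\,|Z-t|\ge\gamma\sqrt{Mq}/12\,\big]\ge e^{-6q}.
\]
\end{lemma}
\begin{proof}
Let $Y_j=Z_j-Z'_j$ for independent copies $Z_j'$. Split the indices into $q$ parts, each with at least $M/(2q)$ spread variables. Consider a part with $h$ spread variables. The number of them with $|Y_j|\ge\gamma$ has mean at least $h/4$, so it is at least $h/8$ with probability at least $1/7$.

Condition on absolute values $|Y_j|$ for which this happens. The signs are independent and uniform, so the sum $Y$ over the part is symmetric, with $\E Y^2\ge\gamma^2h/8$ and $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality, $Y\ge\gamma\sqrt h/4$ with probability at least $1/24$.

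The parts are independent, so $\sum_jY_j\ge\gamma\sqrt{Mq}/6$ with probability at least $168^{-q}$. In that case, $Z$ or its copy is at distance at least $\gamma\sqrt{Mq}/12$ from $t$. The lemma follows as $168^{-q}/2\ge e^{-6q}$.
\end{proof}

\section{Lower Bound for Comparison-Based Algorithms}\label{s:comp}

Fix an algorithm that stores at most $S$ items. Let $D=1$ if $\Delta\le L$, and $D=\min\{\lfloor\log_2(2\Delta/L)\rfloor,m\}$ otherwise. We may assume $S\le L^3/\eps$, as otherwise there is nothing to prove. We may also increase $S$ so that $S\ge mD$, because the bound we derive exceeds $mD$. Set
\[
\beta=\frac{mD}{100\,S}\qquad\text{and}\qquad r_0=2^D\lceil2/\beta\rceil .
\]
Then $r_m=O(6^{L/4}L^3/\eps)$, which is at most $n=2^L/\eps$.

\paragraph{The input distribution.}
It suffices to specify the relative order of the items. The second part of the stream consists of $2^D$ rounds, which we identify with the leaves of a complete binary tree of height $D$. Each region $I_j$ with $0\le j<m$ has a \emph{cursor}, that is, a position between its items. In each round and for each $j$, we insert $r_j/2^D$ censored items, each immediately below the cursor of $I_j$.

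For a node $v$, let $\mu_v$ be the fraction of the leaves that lie under $v$. The \emph{block} $B_{v,j}$ consists of the $\mu_vr_j$ items inserted into $I_j$ in these rounds. Some internal nodes are \emph{marked}. When the last round under a marked node $v$ ends, every cursor \emph{jumps}: we draw $p_{v,j}$ uniformly and independently from $\{1,\dots,|B_{v,j}|\}$, and put the cursor of $I_j$ immediately above the $p_{v,j}$-th smallest item of $B_{v,j}$. Nodes that end together are handled bottom-up. After the last round and its jumps, the events are inserted at the cursors.

It remains to choose the marks. Let $s_{v,j}$ be the number of items of $B_{v,j}$ that come from the left child of $v$ and are stored at the end of the last round under $v$. Going through the nodes in the order in which they end, we mark $v$ if and only if
\[
\E\Big[\sum_js_{v,j}\Big]\le\frac{2S}D .
\]
The expectation is over the coins of the algorithm and the earlier jumps. Thus the marks are fixed, and the input is independent of the coins. Let $\calM$ be the set of marked nodes with no marked proper ancestor.

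\begin{lemma}\label{lem:cover}
$\sum_{v\in\calM}\mu_v\ge1/2$.
\end{lemma}
\begin{proof}
Fix a leaf, and consider the ancestors $v$ that have this leaf under their right child. Their left children have disjoint blocks, all inserted before the round of the leaf. An item counted by $s_{v,j}$ must be stored at the end of this round. Hence $\sum_v\sum_js_{v,j}\le S$. If there are at least $D/2$ such ancestors, one of them is therefore marked. By symmetry, at least half of the leaves have at least $D/2$ such ancestors.
\end{proof}

While a node is being processed, the cursor of $I_j$ never crosses an item inserted before the node began. So the block of the node is contiguous when the node ends. Moreover, after the jump at $v\in\calM$, every later jump belongs to a node that begins after $v$ ends. All later items of $I_j$ therefore have exactly $p_{v,j}$ items of $B_{v,j}$ below them. For the same reason, the items of a leaf without a marked ancestor stay below the cursor. Consequently, for constants $c_j$,
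\begin{equation}\label{eq:tj}
t_j=c_j+\sum_{v\in\calM}p_{v,j}.
\end{equation}

For $v\in\calM$, split $\{1,\dots,|B_{v,j}|\}$ into intervals, called \emph{cells}. A new cell starts at the rank, within the block, of each item that is stored when $v$ ends. Let $C_{v,j}$ be the cell containing $p_{v,j}$.

\begin{lemma}\label{lem:hidden}
Condition on the coins, on the values $p_{v,j}$ for marked $v\notin\calM$, and on the cells $C_{v,j}$ for $v\in\calM$. Then the answer is fixed, and the values $p_{v,j}$ for $v\in\calM$ are independent and uniform on their cells.
\end{lemma}
\begin{proof}
The conditioning fixes the order inside each block of a node in $\calM$. Moving the values $p_{v,j}$ inside their cells changes only the order between later items and those items of $B_{v,j}$ that were discarded by the end of $v$. By induction over time, the algorithm sees the same comparison results and stores the same items. It thus produces the same cells and the same answer. So the conditioning restricts the independent uniform variables $p_{v,j}$ exactly to the product of the cells.
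\end{proof}

Call $(v,j)$ with $v\in\calM$ \emph{wide} if $|C_{v,j}|\ge\beta\mu_vr_j$. This threshold is at least $2$. Let $W=\sum_{(v,j)\text{ wide}}\mu_v$.

\begin{lemma}\label{lem:wide}
$\Pr[W\ge m/12]\ge1/12$.
\end{lemma}
\begin{proof}
The block of the right child of $v$ is contiguous in $B_{v,j}$. The other half of $B_{v,j}$ thus forms at most two intervals, which meet at most $s_{v,j}+2$ cells. Hence $(v,j)$ is wide with probability at least $1/2-\beta(\E s_{v,j}+2)$. As $v$ is marked, the average of this bound over $j$ is at least $1/2-\beta(2S/(mD)+2)\ge1/3$. Lemma~\ref{lem:cover} gives $\E W\ge m/6$, and the claim follows from $W\le m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Condition as in Lemma~\ref{lem:hidden}, on an outcome with $W\ge m/12$.

First let $\Delta\le L$. Then $\calM$ consists of the root, and at least $m/12$ pairs are wide. A uniform variable on $g\ge2$ consecutive integers is $(g/4)$-spread. So the terms $f(t_j/r_j)$ are independent, and the wide ones are $(\beta/24)$-spread. Apply Lemma~\ref{lem:anti} with $q=\min\{\lceil\Delta\rceil,\lfloor m/12\rfloor\}$. With overall probability at least $e^{-6q}/12>e^{-30\Delta}$, the value $\ln(\hat F(y)/n)$ misses the sum in Observation~\ref{obs:sum} by $\Omega(\beta\sqrt{mq})$. Hence $\beta\sqrt{mq}=O(\eps)$, that is, $S=\Omega(\eps^{-1}m\sqrt{mq})=\Omega(S^*)$.

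Now let $\Delta>L$. Consider the event that every $p_{v,j}$ with $v\in\calM$ is among the lowest $\lceil|C_{v,j}|/3\rceil$ values of its cell, and the analogous event for the highest values. Each has conditional probability at least $3^{-2^Dm}$. In a cell of size $g$, the two sets of values are at distance at least $(g-1)/3$, which is at least $g/6$ for a wide pair. By~\eqref{eq:tj}, the sums $\sum_jf(t_j/r_j)$ for any outcome of the first event and any outcome of the second differ by at least $\beta W/36\ge\beta m/432$.

If this exceeds $4\eps$, the answer is wrong throughout one of the two events. The failure probability is then at least $3^{-2^Dm}/12>e^{-30\Delta}$, since $2^Dm\le\Delta/2$. This is a contradiction, so $\beta m=O(\eps)$ and $S=\Omega(\eps^{-1}m^2D)=\Omega(S^*)$.
\end{proof}

\section{Lower Bound for Arbitrary Algorithms}\label{s:bits}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
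Let
\[
q=\min\{\lceil\Delta\rceil,\lfloor m/2\rfloor\},\qquad
r_0=k=\Big\lfloor\frac{\sqrt{mq}}{500\,\eps}\Big\rfloor,\qquad
b=\lfloor\log_2(|\calU|/n)\rfloor .
\]
As $L$ is large, $k\ge40$ and $r_m\le n$. Each region $I_j$ with $0\le j<m$ consists of $k$ consecutive \emph{slots}, each a lexicographically ordered copy of $\{0,1\}^b$. The slots fit into $\calU$ because $mk\le n/3$. From each slot of $I_j$ we choose a uniformly random value and insert $3^j$ censored copies of it. Let $\Sigma$ be the memory state after this part of the stream. Let $X^{\ell}\in\{0,1\}^{m\times k}$ be the matrix of the $\ell$-th bits of the chosen values.

Given $\ell$, the earlier matrices $X^{<\ell}$, and a vector $i\in\{1,\dots,k\}^m$, we continue as follows. The events of $I_j$ are placed in slot $i_j$, at the value formed by the first $\ell-1$ bits of the chosen value followed by $01\cdots1$. The censored copies in this slot lie below the events exactly when their $\ell$-th bit is $0$. So the sum in Observation~\ref{obs:sum} is $G(X^\ell,i)$, where
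\[
G(X,i)=\sum_jf\big((i_j-X_{j,i_j})/k\big).
\]
Fix the coins so that the algorithm fails with probability at most $e^{-30\Delta}$ over the chosen values and uniform $\ell$ and $i$. Then $(\Sigma,\ell,X^{<\ell})$ determines the estimate $\hat G(i)=\ln(\hat F(y)/n)$ for every $i$. Call a matrix $X$ \emph{plausible} if
\[
\Pr_i\big[\,|\hat G(i)-G(X,i)|>2\eps\,\big]<e^{-6q}/2 .
\]
By Markov's inequality, $X^\ell$ is plausible with probability at least $1/2$.

We show that few matrices are plausible. Let $X$ and $X'$ both be plausible, so that $|G(X,i)-G(X',i)|>4\eps$ with probability less than $e^{-6q}$. For uniform $i$, this difference is a sum of independent terms, one per row. A term is $0$ where the matrices agree and has absolute value at least $1/(6k)$ elsewhere. Call a row \emph{mixed} if the matrices differ in between $k/4$ and $3k/4$ of its entries. The term of a mixed row is $1/(6k)$-spread. Since $\sqrt{mq/2}/(72k)>4\eps$, Lemma~\ref{lem:anti} shows that fewer than $m/2$ rows are mixed. For a fixed $X$, Hoeffding's inequality bounds the fraction of matrices $X'$ with this property by
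\[
2^m\big(2e^{-k/8}\big)^{m/2}\le2^{-mk/20}.
\]

The entropy of $X^\ell$ given $(\Sigma,\ell,X^{<\ell})$ is therefore at most $1+mk-mk/40$. By the chain rule, $\Sigma$ carries at least $b(mk/40-1)$ bits of information about $X^1,\dots,X^b$. The theorem follows, as $b=\Omega(\log|\calU|)$.
\end{proof}

\section{Description of the Algorithm}\label{s:alg}

Let $C$ be a sufficiently large absolute constant. In the error analysis, the constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C$. If $\Delta>\eps n$, we replace $\Delta$ by $\eps n$; the algorithm will then be deterministic. Set $J=4\lceil L\rceil$ and
\[
(k,\theta)=\begin{cases}
\big(\lceil C\sqrt{L\Delta}/\eps\rceil,\ 1/k\big)&\text{if }\Delta\le L,\\
\big(\lceil CL/\eps\rceil,\ 1/\lceil C\Delta/\eps\rceil\big)&\text{if }\Delta>L.
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:params}
\theta\le\frac1k\le\frac\eps C,\qquad
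\frac1\theta\ge C\max\{\Delta,\sqrt L\},\qquad
\frac{\theta L}k+\theta^2\Delta\le\frac{2\eps^2}{C^2\Delta}.
\end{equation}

The sketch is a set of labelled items $x$ with positive integer weights $w_x$. Let $\rho(x)$ be the total weight stored strictly below $x$. The answer to a query is
\[
\hat F(y)=n\cdot\prod_{\text{stored events }x>y}\frac{\rho(x)}{\rho(x)+w_x}.
\]
If the total stored weight ever exceeds $2n$, the algorithm aborts, which counts as a failure.

\paragraph{The pool.}
A new item enters the \emph{pool} with weight $1$. A pool item $x$ is \emph{light} if $w_x\le\theta\rho(x)$, and \emph{heavy} otherwise. A \emph{group} is a nonempty set $G$ of pool items with a common label and a common weight $w$, whose smallest item $a$ satisfies
\[
w\le\theta\rho(a)\qquad\text{and}\qquad|G|\ge k\sqrt{\frac{w}{\theta\rho(a)}}.
\]
Its \emph{span} is the interval from its smallest to its largest item. To \emph{compact} a group, we sort it and use a fair coin to keep either the odd-numbered or the even-numbered items. Their weights are doubled, and the other items are deleted. A group may have odd size, even size one.

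After each insertion we repeat the following step for as long as it applies.
\begin{quote}
Find groups $G_1<\dots<G_J$ with disjoint spans, and let $w_1,\dots,w_J$ be their weights. Choose $i$ with probability proportional to $2^i/w_i^2$, and compact $G_i$.
\end{quote}
Every step deletes an item or doubles a weight, so the loop ends.

For $\Delta\le L$, this is the whole algorithm. To merge two sketches, we unite their pools and run the same loop.

For $\Delta>L$, the sketch also has one \emph{deterministic summary} per label. Whenever the pool contains a heavy item, we move it, with its weight, to the summary of its label. We call such an item \emph{frozen}. Section~\ref{s:det} describes the summaries. Until then, we only use that they alter their weighted contents solely by moving weight from an item to a larger one.

\begin{lemma}\label{lem:space}
The pool holds $O(kL)$ items.
\end{lemma}
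\begin{proof}
It suffices to consider the end of the loop. Greedily select groups with disjoint spans, always taking the one whose largest item is smallest. Fewer than $J$ are selected. Removing their largest items leaves at most $J$ intervals, none of which contains a group.

Cut these intervals further according to $j=\lfloor\log_2(\theta\rho(x))\rfloor$. Light items have $0\le j\le L$, so they lie in $O(L)$ pieces. In a piece with value $j$, a light item has weight $2^h$ with $h\le j$. There are fewer than $k2^{(h-j)/2}$ such items of each label, as otherwise they would form a group. So each piece has $O(k)$ light items.

Heavy items remain in the pool only when $\theta=1/k$. At most $k$ items have $\rho(x)<k$, and each further heavy item multiplies the cumulative weight by more than $1+1/k$. So there are $O(kL)$ heavy items.
\end{proof}

\section{Analysis of the Compactions}\label{s:analysis}

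At any time, the \emph{hybrid set} consists of the pool, the frozen items with the weights they had when frozen, and the items yet to arrive, each with weight $1$. Under merges, we take the union of all current pools, and the analysis is the same. The hybrid set starts as the input and changes only in compactions.

In this section, $z$ ranges over the input items. Let $H(z)$ be the hybrid weight of the items at most $z$, and let $H^-(z)$ be that of the items strictly below $z$. Note that $\rho(x)\le H^-(x)$.

For a compaction $c$, let $w_c$ and $[a_c,b_c]$ be the weight and span of its group. Let $\xi_c=1$ if it keeps the odd-numbered items, and $\xi_c=-1$ otherwise. It changes $H(z)$ by $e_c(z)$, which equals $\xi_cw_c$ if the group has an odd number of items at most $z$, and $0$ otherwise.

The groups depend on earlier coins, so we use martingale inequalities. The following standard bounds follow from the maximal inequality for nonnegative supermartingales. They use $\cosh s\le e^{s^2/2}$ and, for $s\in[0,1]$, the inequalities $e^s\le1+2s$ and $e^{-s}\le1-s/2$.

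\begin{fact}\label{fact:mart}
(i) Let $\xi_t$ be fresh uniform signs, and let $d_t$ be determined before $\xi_t$ is drawn. The probability that some prefix has $|\sum\xi_td_t|>x$ and $\sum d_t^2\le v$ is at most $2e^{-x^2/(2v)}$.

(ii) Let $X_t\in[0,\kappa]$ be an adapted sequence, and let $\bar X_t$ be the expectation of $X_t$ given the past. Each of the inequalities $\sum X_t\le2\sum\bar X_t+\kappa\lambda$ and $\sum\bar X_t\le2\sum X_t+2\kappa\lambda$ fails with probability at most $e^{-\lambda}$.
\end{fact}

A \emph{checkpoint} is an item whose rank is a power of two or $n$. A state is \emph{safe} if the compactions so far satisfy
\[
\Big|\sum_{c:\,w_c\le2^h}e_c(z)\Big|\le\rank(z)/2\qquad\text{for all $h\ge0$ and all checkpoints $z$.}
\]
For the analysis, we stop the process at its first unsafe state. Thus every compaction considered below starts in a safe state.

Let $N_w(z)$ be the number of items at most $z$ that have so far had weight $w$ in the pool. Then $2wN_{2w}(z)\le wN_w(z)+\sum_{c:\,w_c=w}e_c(z)$. Summing over weights and comparing $z$ with the nearest checkpoints, we see that a safe state satisfies, for all $z$ and $w$,
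\begin{equation}\label{eq:safe}
\rank(z)/4\le H(z)\le3\rank(z)\qquad\text{and}\qquad wN_w(z)\le3\rank(z).
\end{equation}
Its total weight is at most $3n/2$, so the algorithm does not abort in a safe state.

\begin{lemma}\label{lem:below}
For every $z$, we have $\sum_{c:\,b_c\le z}w_c^2=O(\theta\rank(z)^2/k)$. There are at most $(\eps n)^{1.5}$ compactions.
\end{lemma}
\begin{proof}
Let $Z=3\rank(z)$. A compaction of weight $w$ with $b_c\le z$ has $w\le\theta Z$, and it uses up at least $k\sqrt{w/(\theta Z)}$ of the items counted by $N_w(z)$. By~\eqref{eq:safe}, there are at most $(Z/k)\sqrt{\theta Z}\,w^{-3/2}$ such compactions. Both claims follow by summing over the powers of two $w\le\theta Z$. For the second claim, we take $Z=3n$ and use~\eqref{eq:params}.
\end{proof}

Lemma~\ref{lem:below} says nothing about groups whose span contains $z$. The random choice of the group takes care of them.

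\begin{lemma}\label{lem:shift}
Let $\varphi$ be a fixed nonincreasing function with $0\le\varphi(z)\le1/\rank(z)^2$, and let $\lambda\ge1$. With probability at least $1-2e^{-\lambda}$,
\[
\sum_cw_c^2\varphi(a_c)\le8\sum_cw_c^2\varphi(b_c)+O(\theta^2\lambda).
\]
\end{lemma}
\begin{proof}
In a safe state, every group with weight $w$ and smallest item $a$ has $w^2\varphi(a)\le\kappa:=9\theta^2$. Consider one step, with spans $[a_i,b_i]$ and probabilities $p_i$. For $i\ge2$, we have $p_iw_i^2=2p_{i-1}w_{i-1}^2$ and $\varphi(a_i)\le\varphi(b_{i-1})$. Therefore
\[
\sum_ip_iw_i^2\varphi(a_i)\le p_1\kappa+2\sum_ip_iw_i^2\varphi(b_i).
\]
Also $p_1\le2^{1-J}w_J^2\le2(\eps n)^{-2}$. By Lemma~\ref{lem:below}, the terms $p_1\kappa$ sum to at most $\kappa$ over all steps. Now apply the first inequality of Fact~\ref{fact:mart}(ii) to $w_c^2\varphi(a_c)$, and the second to $w_c^2\varphi(b_c)$.
\end{proof}

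\begin{lemma}\label{lem:safe}
With probability at least $1-e^{-\Delta}/2$, all states are safe.
\end{lemma}
\begin{proof}
Fix a checkpoint $z$. Apply Lemma~\ref{lem:shift} with $\lambda=1/\theta$, and with $\varphi$ equal to $1/\rank(z)^2$ up to $z$ and to $0$ above $z$. With Lemma~\ref{lem:below}, this gives $\sum_ce_c(z)^2=O(\theta\rank(z)^2)$, except with probability $2e^{-1/\theta}$. By Fact~\ref{fact:mart}(i), a given pair $(h,z)$ ever violates safety with probability at most $4e^{-\Omega(1/\theta)}$.

Only pairs with $2^h\le\eps n$ and $\rank(z)\ge1/\eps$ need to be checked, because $1\le w_c\le3\theta\rank(a_c)$. There are $O(L^2)$ of them, so a union bound and~\eqref{eq:params} finish the proof.
\end{proof}

The smallest input item is never light, and it will never be deleted from a summary. A query below it therefore has $F=\hat F=0$ if that item is an event. Otherwise, such a query is equivalent to a query at that item. Any other query is equivalent to a query at the largest item not exceeding it. So we assume that $y$ is an input item.

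Assign to each hybrid item $x$ the interval $(H^-(x),H(x)]$. Let $\Lambda$ be the integral of $1/u$ over the intervals of the events above $y$, and let $\Lambda'$ be the same integral for the censored items above $y$. Initially $\Lambda=\ln(n/F(y))$. Writing $H(\infty)$ for the total weight, we always have
\begin{equation}\label{eq:complement}
\Lambda+\Lambda'=\ln H(\infty)-\ln H(y).
\end{equation}

\begin{lemma}\label{lem:drift}
With probability at least $1-e^{-\Delta}$, all states are safe and the compactions change $\Lambda$ by $O(\eps/C)$ in total.
\end{lemma}
\begin{proof}
Consider a compaction $c$, and let $A=H^-(a_c)$. Then $A\ge w_c/\theta\ge2w_c$. Also $\rank(a_c)\ge2$, so $A\ge\rank(a_c)/8$ by~\eqref{eq:safe}.

If the group is censored, the intervals of some events above $y$ are shifted by $\xi_cw_c$, and the others stay in place. The union $\mathcal I$ of the shifted intervals lies in $[A,\infty)$ and does not depend on $\xi_c$. So $\Lambda$ changes by $g(\xi_cw_c)-g(0)$, where $g(s)=\int_{\mathcal I}du/(u+s)$.

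If the group consists of events, the same holds for $\Lambda'$. By~\eqref{eq:complement}, the change of $\Lambda$ is then a signed sum of this term and at most two more. These have $g(s)=\ln(u_0+s)$ for some $u_0\ge A$.

All these functions satisfy $|g'|\le2/A$ and $|g''|\le4/A^2$ for $|s|\le A/2$. So $\Lambda$ changes by
\[
\xi_cd_c+O\big(w_c^2/\rank(a_c)^2\big),\qquad\text{where }|d_c|=O\big(w_c/\rank(a_c)\big)
\]
and $d_c$ is determined before $\xi_c$ is drawn.

The ranks $\rank(b_c)$ lie in $O(L)$ dyadic ranges, so Lemma~\ref{lem:below} gives $\sum_cw_c^2/\rank(b_c)^2=O(\theta L/k)$. Apply Lemma~\ref{lem:shift} with $\varphi=1/\rank^2$ and $\lambda=\Delta+3$. By~\eqref{eq:params}, except with probability $e^{-\Delta}/4$,
\[
\sum_c\frac{w_c^2}{\rank(a_c)^2}=O\Big(\frac{\eps^2}{C^2\Delta}\Big).
\]
This bounds the second-order terms. By Fact~\ref{fact:mart}(i), it also gives $|\sum_c\xi_cd_c|=O(\eps/C)$, except with a further probability $e^{-\Delta}/4$. Lemma~\ref{lem:safe} completes the proof.
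\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $\Delta\le L$]
At the end, the hybrid set is the sketch, so $\hat F(y)=ne^{-\Lambda}$. For large $C$, Lemma~\ref{lem:drift} gives $|\ln(\hat F(y)/F(y))|\le\eps/2$ with probability at least $1-\delta$. By Lemma~\ref{lem:space}, the space is $O(kL)=O(S^*)$.
\end{proof}

\section{Handling Very Small Failure Probabilities}\label{s:det}

We now assume $L<\Delta\le\eps n$. Let $D=\lceil\log_2(2\Delta/L)\rceil$ and $K=kD$, and note that $1/(\theta k)\le2^D$.

Consider the summary of one label. Let $P(z)$ be the total weight inserted so far at items at most $z$, and let $\hat P(z)$ be the weight it currently stores at such items. The inserted weights total at most $2n$, and each is at most $\max\{1,4\theta n\}\le\eps n$. Only heavy items are inserted, so an item $x$ arrives with weight at least $\theta\hat P(x)$.

\begin{lemma}\label{lem:det}
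Under these conditions, there is a deterministic comparison-based summary of $O(KL)$ words with the following property. If $P(z)\le Z$, and all items at most $z$ were inserted with weight at most $\max\{1,2\theta Z\}$, then $0\le P(z)-\hat P(z)=O(Z/k)$.
\end{lemma}

\subsection{The Deterministic Summary}

The summary stores weighted items $x_1<\dots<x_M$. Each item $x_i$ has a \emph{peak} height $\pi_i$, and each gap $[x_i,x_{i+1})$, for $0\le i\le M$, has a \emph{valley} height $s_i\ge0$. The two outer gaps are unbounded, and $s_0=0$ always. A valley height is the additional error that we currently allow in its gap.

Item $x_i$ has an \emph{up-slope} of length $u_i=\pi_i-s_{i-1}$ and a \emph{down-slope} of length $d_i=\pi_i-s_i$. It is \emph{tight} if $u_i+d_i>\pi_i$. The \emph{scale} $r(z)$ is the largest power of two that is at most $\max\{1,\theta\hat P(z)\}$. It is nondecreasing in $z$ and at most $\eps n$. A \emph{run} is a set of consecutive stored items of the same scale that includes $K$ tight items. There are three operations.

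\begin{description}
\item[Insert] an item $x$ of weight $w$ into a gap of height $s$. Give $x$ the peak $s+w$ and give both new gaps the height $s$. Then add $\theta w$ to the peak of $x$ and to all peaks and valleys to its right.
\item[Delete] an item $x_i$ with $1<i<M$ that is not tight and has $\pi_i\le\max\{\pi_{i-1},\pi_{i+1}\}$. Add its weight to $x_{i+1}$, and give the merged gap the height $\pi_i-u_i-d_i$. This adds $u_i$ to $u_{i+1}$ and $d_i$ to $d_{i-1}$.
\item[Raise] $J$ disjoint runs, with scales $r_1\le\dots\le r_J$ from left to right. Let $p_i=\alpha2^i/r_i$, where $\alpha=\min_ir_i^2/2^i$. Add $p_i$ to the peaks of the $i$-th run and to the valleys between them. Note that $p_i\le r_i$ for all $i$, with equality for some $i$.
\end{description}
After each insertion, we delete and raise until neither operation applies. We show below that this terminates.

Of two adjacent interior items, one satisfies the condition on peaks in Delete. So when no deletion applies, at least $(M-3)/2$ items are tight. There are at most $L+1$ scales, so when no raise applies, fewer than $K(J+L+1)$ items are tight. Hence $M=O(KL)$.

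Let $T(z)$ be the total amount by which runs whose span contains $z$ have been raised. Let $s(z)$ be the height of the gap containing $z$.

\begin{obs}\label{obs:inv}
At all times, for every $z$ and every stored item $x_i$ that was inserted with weight $w$,
\[
P(z)-\hat P(z)+s(z)\le\theta P(z)+T(z)
\qquad\text{and}\qquad
r(x_i)\le\pi_i\le w+\theta P(x_i)+T(x_i).
\]
\end{obs}
\begin{proof}
Every operation keeps $u_i$ at least the current weight of $x_i$. Deleting $x_i$ lowers $\hat P$ by this weight on $[x_i,x_{i+1})$, where the valley drops by $u_i$. It does not change $\hat P$ elsewhere, and it increases no valley. In an insertion or a raise, the left side of the first inequality grows by no more than the right side. This proves the first inequality.

A new item has a peak of at least $(1+\theta)w\ge\max\{1,\theta\hat P(x_i)\}$, by the condition on arriving weights. Its peak obeys the upper bound by the first inequality. Later, $\hat P(x_i)$ and $P(x_i)$ change only when some weight $w'$ is inserted below $x_i$, which adds $\theta w'$ to $\pi_i$. The only other changes of $\pi_i$ are raises, and these are counted by $T(x_i)$.
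\end{proof}

\subsection{Bounding the Raises}

Let $A(z)$ be $(1+\theta)P(z)$ plus the total raise of runs that start at or below $z$. This is the total up-slope length ever created at items at most $z$. Let $\Pi(z)$ be the highest peak that such an item has had.

\begin{claim}\label{clm:pot}
At any time, for every $z$ and $g\ge1$,
\[
\sum p\cdot\min\{1,r/g\}\le\frac{36}K\,A(z)\ln\Big(1+\frac{\Pi(z)}g\Big).
\]
The sum is over all raises so far of runs that end at or below $z$, where $p$ is the amount of the raise and $r$ is the scale of the run.
\end{claim}
\begin{proof}
Let $\Psi(t)=\int_0^t\ln(1+v/g)\,dv$, so that $\Psi''(t)=1/(g+t)$ is positive and decreasing. Give a slope between heights $s\le\pi$ the value
\[
\big[\Psi(\pi)-\Psi(s)\big]+2\Psi(\pi-s).
\]
Let $\Phi$ be the total value of the slopes of stored items at most $z$. Initially $\Phi=0$.

\emph{Insertions and raises.} The value of a slope does not decrease when its top is lifted, or when both ends are lifted equally. So these operations decrease no value. Suppose that a run of scale $r$ is raised by $p$. Each of its tight items has a slope longer than half its peak $\pi$, and $p\le r\le\pi$. The value of this slope grows by at least
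\[
p\cdot\frac{\pi/2}{g+\pi+p}\ge\frac p6\min\{1,r/g\}.
\]
If the run ends at or below $z$, then $\Phi$ gains at least $K$ times this amount.

\emph{Deletions.} Write $\pi,u,d$ for $\pi_i,u_i,d_i$. The function $\Gamma(u,d)=\Psi(u+d)-\Psi(u)-\Psi(d)$ is symmetric, nonnegative, and nondecreasing in each argument. If $x_{i+1}\le z$, the bracketed terms lose
\[
2\big(\Psi(\pi)-\Psi(\pi-u)-\Psi(\pi-d)+\Psi(\pi-u-d)\big)\le2\Gamma(u,d),
\]
because $\pi-u-d\ge0$ and $\Psi''$ is decreasing. The other terms gain $2\Gamma(d,d_{i-1})+2\Gamma(u,u_{i+1})$. The condition on peaks says that $u\le d_{i-1}$ or $d\le u_{i+1}$, so the gain covers the loss.

If $x_i>z$, then $\Phi$ does not decrease. If $x_i\le z<x_{i+1}$, then $\Phi$ loses at most $2(\Psi(\pi)-\Psi(\pi-u))+2\Psi(u)\le4u\Psi'(\Pi(z))$. In this last case, up-slope length $u$ moves above $z$, and it never returns.

\emph{Summing up.} Let $A'$ be the up-slope length that has moved above $z$. The stored items at most $z$ have total up-slope length $A(z)-A'$. Their total down-slope length is no larger, as $s_0=0\le s(z)$. So $\Phi\le6(A(z)-A')\Psi'(\Pi(z))$, and the losses total at most $4A'\Psi'(\Pi(z))$. The gains therefore total at most $6A(z)\Psi'(\Pi(z))$.
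\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\emph{Termination and space.} We show by induction that the total $Q$ of all raises is at most $\eps n$. After one more Raise operation, $Q\le(J+1)\eps n$. By Observation~\ref{obs:inv}, all peaks are then at most $(J+3)\eps n$, so $\ln(1+\Pi(z))\le L$. Claim~\ref{clm:pot}, with $g=1$ and $z$ the largest item, gives $Q\le(36L/K)(4n+Q)$. As $K\ge CL/\eps$, this implies $Q\le\eps n$.

Each Raise operation adds at least $1$ to $Q$, so there are at most $\eps n$ of them. All heights are at most $3\eps n$ and are multiples of $\theta2^{-O(L)}$, so each fits in $O(1)$ words. Moreover, $p_1\le2^{1-J}r_J^2\le2(\eps n)^{-2}$ in each operation. So the raises of the leftmost runs total at most $1/4$.

\emph{A crude error bound.} In a Raise operation, $z$ lies in the span of at most one run. If this is run $i\ge2$, then run $i-1$ ends below $z$, and
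\begin{equation}\label{eq:prev}
p_i=2p_{i-1}r_{i-1}/r_i\le2p_{i-1}.
\end{equation}
Let $Q(z)$ be the total raise of runs that end at or below $z$. By~\eqref{eq:prev} and Claim~\ref{clm:pot} with $g=1$,
\[
T(z)\le\tfrac14+2Q(z),\qquad A(z)\le2P(z)+Q(z)+T(z),\qquad Q(z)\le\frac{36L}KA(z).
\]
For large $C$, it follows that whenever $P(z)\ge1$, we have $A(z)\le3P(z)$ and $T(z)\le P(z)/3$. Observation~\ref{obs:inv} then gives $\hat P(z)\ge P(z)/2$.

\emph{The final error bound.} Fix $Y>0$, let $g=\max\{1,\theta Y\}$, and consider the period in which $Y/2<P(z)\le Y$. A run whose span contains $z$ has scale $r(z)$, which in this period lies in $[g/8,g]$. So~\eqref{eq:prev} gives $p_i\le16p_{i-1}r_{i-1}/g$, where $r_{i-1}\le g$. Apply Claim~\ref{clm:pot} at the end of the period. Apart from leftmost runs, the period adds $O((Y/K)\ln(1+\Pi(z)/g))$ to $T(z)$.

Let $g_0=\max\{1,\theta Z\}$. For $Y=2^{-j}Z$, we have $g\ge2^{-j}g_0$. Summing over $j\ge0$ yields
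\[
T(z)\le\frac14+O\Big(\frac ZK\ln\Big(2+\frac{\Pi(z)}{g_0}\Big)\Big).
\]
Since $P$ and $\Pi$ are nondecreasing, the same bound holds for $T^*=\max_{z'\le z}T(z')$. By Observation~\ref{obs:inv} and the assumption on weights, $\Pi(z)\le3g_0+T^*$.

Write $T^*=1/4+\chi Z/k$. If $\chi>0$, then $K=kD$ and $1/(\theta k)\le2^D$ give
\[
\chi=O\big(D^{-1}\ln(6+2^D\chi)\big)=O\big(\ln(6+\chi)\big),
\]
so $\chi=O(1)$. By Observation~\ref{obs:inv} and $\theta\le1/k$, we get $P(z)-\hat P(z)\le1/4+O(Z/k)$. The left side is a nonnegative integer, so it is $O(Z/k)$.
\end{proof}

\subsection{The Full Sketch}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $\Delta>L$]
By Lemmas~\ref{lem:space} and~\ref{lem:det}, the space is $O(KL)=O(S^*)$.

Assume the event of Lemma~\ref{lem:drift}. By~\eqref{eq:safe}, Lemma~\ref{lem:det} applies with $Z=3\rank(z)$. We turn the final hybrid set into the actual sketch by replacing the frozen items with their summary, one label at a time. Each replacement preserves the total weight. It lowers every $H(z)$ by an integer that is at most $\eta H(z)$, where $\eta=O(1/k)$.

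In such a replacement, the interval of an item $x$ of the other label is shifted down by at most $\eta H^-(x)$. So the integral of $1/u$ over this interval changes by a factor $1+O(\eta)$, and it does not change at all if $H^-(x)<1/\eta$. The total change for the other label is therefore $O(\eta\ln(2+2\eta n))=O(L/k)$. Also, $\ln H(y)$ changes by $O(\eta)$. By~\eqref{eq:complement}, each replacement changes $\Lambda$ by $O(L/k)=O(\eps/C)$. With Lemma~\ref{lem:drift}, this gives $|\ln(\hat F(y)/F(y))|\le\eps/2$ for large $C$.

Finally, if $\Delta=\eps n$, then $\theta n<1$ and no item is ever light. The algorithm then performs no compaction, uses no randomness, and is always correct. This covers all $\delta\le e^{-\eps n}$, including $\delta=0$.
\end{proof}

\section{Discussion and Open Problems}

We have determined the comparison-based space complexity of relative error Kaplan--Meier ranks for every failure probability $\delta\le1/3$. The three bounds proved for ReqSketch all appear as special cases, and the first is optimal even without the restriction to comparisons.

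Several questions remain. Our algorithm uses advance knowledge of $n$, we have shown mergeability only for $\Delta\le L$, and we have not tried to optimize the update time. For deterministic algorithms that are not comparison-based, our results leave a gap between $\Omega(\eps^{-1}L^2)$ and $O(\eps^{-1}L^3)$ words. Lastly, the hard instances have censored items at $\Theta(L)$ different scales. It would be useful to have a sketch whose size adapts to the amount of censoring in its input.

\end{document}
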